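# Exact Gibbs Updates by Multirate Feature Partitioning in High-Dimensional Regression with Big Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block Gibbs samplers for regression with shrinkage priors factorize a new $p\times p$ matrix in every sweep, at a cost of order $p^3$. Dynamic feature partitioning avoids this cost by replacing the posterior with an approximation. This article proposes multirate feature partitioning (MFP), which draws the whole coefficient vector from its exact full conditional. MFP groups the features by their current prior variances and updates each group at its own frequency. It uses stored ridge inverses, one for each factor of two in the range of the global scale. Each is computed once and kept current in $O(p^2)$ operations per observation. Given these inverses, and in exact arithmetic, a sweep on $N$ observations has expected cost $O\{p^2\log p\,\log(N+p)\}$ in two settings. For the Bayesian Lasso, with a gamma hyperprior and a joint update of its scales, the bound holds for every data set with nonzero response and from every starting point. For the Horseshoe it holds for every design matrix, with the response drawn from the model and the chain in stationarity. Neither bound involves sparsity or the spectrum of the design. Extensions cover bounded misspecification, other scale mixtures and logistic regression. The results concern the cost of a sweep and not the mixing time.

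**Key Words:** Exact Simulation; Gibbs Sampling; High Dimensional Regression; Operator Splitting; Shrinkage Prior; Streaming Data.

## 1 Introduction

Many regression problems now have thousands of predictors and a still larger number of observations, which may arrive over time. The basic model for such data is

$$y=x'\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2), \tag{1}$$

where $x,\beta\in\mathbb R^p$ and $p\ge2$. A Bayesian analysis usually gives $\beta$ a discrete mixture prior (George and McCulloch, 1997) or a continuous shrinkage prior (Park and Casella, 2008; Carvalho et al., 2010). The common versions are Gaussian given a vector of latent scales. A Gibbs sampler can therefore update all of $\beta$ in one block, which matters most when the predictors are collinear.

The block update has precision proportional to $X'X+D$, where $D$ is the diagonal matrix of prior precisions. All the local scales are redrawn in every sweep, so the change in $D$ is neither small nor of low rank. The usual remedy is a fresh Cholesky decomposition at a cost of order $p^3$ (Rue, 2001). Ridge regression, where $D$ is fixed, needs only $O(p^2)$ operations per observation and per draw, whatever the design. This article asks whether sampling under a shrinkage prior can be nearly as cheap.

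Gutierrez and Guhaniyogi (2020) attack the cubic cost with dynamic feature partitioning (DFP). They divide the features into blocks that change over time, and update each block against averages of earlier iterates of the others. The output is a pseudo posterior under which the blocks are independent.

We keep both of these ideas, the changing partition and the use of past averages, and obtain an exact algorithm. Our partition is based on the prior scales rather than on correlations. Features with unusual scales are updated more often than the rest, and two groups communicate only at the rate of the slower one. We call the method multirate feature partitioning (MFP).

The main result is Theorem 3.1. Let $s_1,\dots,s_p$ be the current prior standard deviations, and suppose that a square root of $X'X$ and a suitable ridge inverse are in store. Then, for any design, an exact draw of $\beta$ takes an expected number of operations of order

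$$\Big(\sum_{j=1}^p s_j\Big)\Big(\sum_{j=1}^p s_j^{-1}\Big),$$

up to a logarithmic factor. A sharper form of this bound gives a cost of $p^2$ times two logarithms for the Bayesian Lasso, on any data with nonzero response and from any state, when its scales are updated jointly. It gives the same cost for the Horseshoe on any design, for a stationary chain and on average over responses drawn from the model. We do not obtain such a bound for the Horseshoe with arbitrary responses.

Section 2 sets out the samplers. Section 3 describes MFP, states the main theorem and discusses related work. Section 4 evaluates the cost under each prior, Section 5 treats logistic regression, and Section 6 concludes. The proofs are in the supplementary material that follows the references.

## 2 Computational Challenges in Gibbs Sampling with Scale Mixture Priors

Let $X\in\mathbb R^{N\times p}$ and $y\in\mathbb R^N\setminus\{0\}$ collect the data shards seen so far. The sufficient statistics are $A=X'X$, $b=X'y$ and $y'y$. The priors considered here have the form

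$$\beta\mid\sigma^2,D\sim N(0,\sigma^2D^{-1}),\qquad D=\mathrm{diag}(d_1,\dots,d_p),\qquad \pi(\sigma^2)\propto1/\sigma^2,$$

with a proper prior on $D$ that does not involve $\sigma^2$. Write $Q=A+D$. A *sweep* of the Gibbs sampler first updates the scale parameters that determine $D$. It then draws

$$\sigma^2\mid\cdot\sim IG\Big(\frac{N+p}2,\ \frac{\|y-X\beta\|^2+\beta'D\beta}2\Big), \tag{2}$$

$$\beta\mid\cdot\sim N(Q^{-1}b,\ \sigma^2Q^{-1}). \tag{3}$$

We count exact operations on real numbers, including elementary functions and draws from standard univariate laws. Everything before (3) takes $O(p^2)$ expected operations.

### 2.1 Bayesian Lasso Shrinkage Prior

Here $d_j=\tau_j^{-2}$, the $\tau_j^2$ are independent exponentials with rate $\lambda^2/2$, and $\lambda^2$ is gamma with shape $r>0$ and rate $\kappa>0$. We update $(\lambda,\tau)$ jointly given $(\beta,\sigma^2)$, as Polson et al. (2014) do for the bridge prior. First $\lambda$ is drawn from the density proportional to

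$$\lambda^{p+2r-1}\exp(-\lambda\|\beta\|_1/\sigma-\kappa\lambda^2). \tag{4}$$

Then the $\tau_j^{-2}$ are drawn independently from their inverse Gaussian full conditionals. The *global precision* is $\lambda^2$.

### 2.2 Horseshoe Shrinkage Prior

Here $d_j=(\tau\lambda_j)^{-2}$, where $\tau,\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy variables. The scales are updated by the inverse gamma steps of Makalic and Schmidt (2016). The global precision is $\tau^{-2}$. Under this prior the ratio of the largest $d_j$ to the smallest is typically of order $p^4$.

### 2.3 Spike and Lasso Variable Selection Prior

Here an indicator $\gamma_j$ selects $d_j=\tau_j^{-2}$ when $\gamma_j=1$ and $d_j=c_0^{-2}$ when $\gamma_j=0$, for a small constant $c_0$. The $\tau_j$ have the prior of Section 2.1, and the spike has variance $\sigma^2c_0^2$.

## 3 Multirate Feature Partitioning in High-Dimensional Regression

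MFP replaces the Cholesky decomposition in (3) and leaves the law of the Markov chain unchanged.

### 3.1 Notation and Details of MFP

Write $\|v\|_Q^2=v'Qv$. Index sets used as subscripts select subvectors and submatrices.

**Stored quantities.** In addition to the sufficient statistics, MFP stores a triangular $R$ with $R'R=A$, and the ridge inverse

$$K_z=(A+zI)^{-1}$$

for one or more *reference values* $z>0$. A new observation is absorbed into $R$ by Givens rotations and into $K_z$ by the Sherman–Morrison formula, each in $O(p^2)$ operations.

For a shrinkage prior, a sweep uses a power of four $z$ that is within a factor of two of the current global precision. The first use of a value $z$ costs one inversion, after which $K_z$ is retained. If a run uses $J$ reference values, all the stored quantities together cost

$$O\{J(N+p)p^2\} \tag{5}$$

over the whole run. For $N\ge p$, this is $J$ times the order of the cost of accumulating $X'X$.

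**Partitioning scheme.** Given $D$ and $z$, define

$$\rho_j=\max(d_j/z,\ z/d_j),\qquad n_\ell=\#\{j:\rho_j\ge2^\ell\},\quad \ell=0,1,\dots$$

Let $L$ be the largest $\ell$ with $2^\ell\le n_\ell$. Since $n_0=p$, we have $1\le2^L\le p$. The features are divided into

$$G_\ell=\{j:2^\ell\le\rho_j<2^{\ell+1}\},\quad 0\le\ell\le L,\qquad\text{and}\qquad \mathcal O=\{j:\rho_j\ge2^{L+1}\}.$$

Put $P_\ell=G_\ell\cup\dots\cup G_L$ and $P=P_0$. The partition is recomputed in every sweep. Its *work* is

$$W=\sum_{\ell=0}^L2^\ell n_\ell^2. \tag{6}$$

**The multirate solver.** We first solve $Qx=v$ approximately. After dividing the system by $z$, we may take $z=1$. Let $\tilde K$ be the inverse of $A+\tilde D$, where the diagonal matrix $\tilde D$ agrees with $D$ on $\mathcal O$ and with $I$ on $P$. Define

$$U=2\tilde K_{PP}-I,\qquad \Gamma=\mathrm{diag}\Big(\frac{1-d_j}{1+d_j}\Big)_{j\in P},\qquad c=2(\tilde Kv)_P.$$

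The matrices $\tilde K$ and $U$ are never formed. They are applied through the Woodbury identity, using entries of $K_z$.

Solving $Qx=v$ amounts to finding the fixed point of $u\mapsto\Gamma(Uu+c)$. The matrix $U$ has norm at most one, and $\Gamma$ shrinks coordinate $j$ by a factor of about $1-2/\rho_j$. This suggests updating coordinate $j$ about $\rho_j$ times per cycle. Algorithm 1 updates $G_\ell$ exactly $2^\ell$ times per cycle, each time against the average of $u$ since its previous update.

> **Algorithm 1: SOLVE$(v,\varepsilon)$**
>
> 1. Set the global vector $u\in\mathbb R^P$ to zero, and set $T=1+\lceil2\log(2^{3L+4}/\varepsilon^2)\rceil$.
> 2. Call ADVANCE$(0,c)$ $T$ times. Let $\bar u$ be the last value returned, padded with zeros on $\mathcal O$.
> 3. Return $\tilde K(v+\bar u)$.
>
> **ADVANCE$(\ell,f)$**, with local vectors $f,\bar u\in\mathbb R^{P_\ell}$
>
> 1. Set $\bar u_{G_\ell}=u_{G_\ell}$.
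> 2. If $\ell<L$, compute $f^+=f_{P_{\ell+1}}+U_{P_{\ell+1}G_\ell}u_{G_\ell}$. Call ADVANCE$(\ell+1,f^+)$ twice in succession, and set $\bar u_{P_{\ell+1}}$ to the mean of the two values returned.
> 3. Replace $u_{G_\ell}$ by $\Gamma_{G_\ell G_\ell}(f_{G_\ell}+U_{G_\ell P_\ell}\bar u)$ and return $\bar u$.

**The exact draw.** If $\eta\sim N(0,Q)$, then $Q^{-1}\eta\sim N(0,Q^{-1})$. Algorithm 2 uses a slightly inflated approximation of $Q^{-1}\eta$ as a proposal and removes its error by rejection. It needs no determinant. It starts from any vector $\beta_0$, with

$$B=(\|y-X\beta_0\|^2+\beta_0'D\beta_0)/\sigma^2,\qquad \delta=p^{-2}.$$

> **Algorithm 2: Exact draw from (3)**
>
> 1. Set $\tilde\mu=\beta_0+\mathrm{SOLVE}(b-Q\beta_0,\ \delta/\sqrt{1+B})$ and $h=(b-Q\tilde\mu)/\sigma$.
> 2. Independently draw $\eta_1,\eta_2\sim N(0,I)$ and $E_0\sim\mathrm{Exp}(1)$. Set $\eta=R'\eta_1+D^{1/2}\eta_2$, $\ x=(1+2\delta)\,\mathrm{SOLVE}(\eta,\delta/2)$ and $q_*=2\delta-2h'x+x'Qx-2E_0$.
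> 3. For $k=1,2,\dots$, compute $q_k=\eta'\,\mathrm{SOLVE}(\eta,\delta^k)$. If $q_*<q_k/(1+\delta^k)$, return $\tilde\mu+\sigma x$. If $q_*>q_k/(1-\delta^k)$, go back to step 2.

**Theorem 3.1** *Let $X$, $y$, $\beta_0$, $\sigma>0$, $z>0$ and the positive diagonal matrix $D$ be arbitrary, and suppose that the sufficient statistics, $R$ and $K_z$ are stored. Then the output of Algorithm 2 has law exactly $N(Q^{-1}b,\sigma^2Q^{-1})$. Its expected cost is at most $CW\log(p+B)$ for an absolute constant $C$. Moreover,*

$$W\le2p^3\qquad\text{and}\qquad W\le2\sum_{i,j=1}^p\min(\rho_i,\rho_j). \tag{7}$$

*If $s_j=d_j^{-1/2}$ and $z$ is within a factor of two of $\sum_js_j^{-1}/\sum_js_j$, then $W\le9(\sum_js_j)(\sum_js_j^{-1})$.*

Within a sweep we take $\beta_0$ to be the current coefficient vector. By (2), $B$ then has the $\chi^2_{N+p}$ law given the scales. Jensen's inequality gives the following.

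**Corollary 3.2** *Given the newly drawn scales, and with $K_z$ stored, steps (2) and (3) have expected cost $O\{W\log(N+p)\}$.*

**Remark.** The algorithm is well suited to parallel computation. A cycle consists of $O(2^L)$ successive matrix–vector products, and the only matrix to be inverted has order less than $2^{L+1}$. Since $8^L\le2^Ln_L^2\le W$, both numbers are $O(W^{1/3})$.

### 3.2 Comparison of MFP with Other Frameworks

The DFP algorithm of Gutierrez and Guhaniyogi (2020) samples its blocks independently. Their convergence analysis assumes a fixed partition and consistent point estimates. Independence between blocks is a lasting source of error. With two correlated predictors, for example, the standardized posterior tends to a correlated Gaussian, which is at a positive total variation distance from every product law. In MFP the partition affects only the running time.

Among exact methods, that of Rue (2001) costs $O(p^3)$ and that of Bhattacharya et al. (2016) costs $O(N^2p)$, which helps only for $N<p$. Fast matrix multiplication lowers the cubic exponent to about $2.37$. Biswas et al. (2022) reuse an inverse between sweeps for Gaussian spike and slab priors, where few entries of $D$ change. Hahn et al. (2019) exploit a precomputation on $X'X$, but run a different Markov chain. Chin et al. (2026) use an eigendecomposition to sample the global scale with $\beta$ integrated out. Such collapsed updates are not covered here.

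The closest statistical work is that of Nishimura and Suchard (2023). They solve a randomly perturbed system by conjugate gradients with preconditioner $D$. Their iteration bound depends on the eigenvalues of the Gram matrix and on the sparsity of the posterior. Johndrow et al. (2020) also exploit sparsity, by thresholding small scales at the price of an approximation. To our knowledge, no earlier method carries out (3) in near-quadratic time for all designs under either shrinkage prior.

In optimization, inverse maintenance (Lee and Sidford, 2015; Cohen et al., 2019) treats sequences of systems whose weights change slowly. A Gibbs sweep instead changes nearly every weight by a constant factor. Accelerated coordinate descent with nonuniform sampling (Allen-Zhu et al., 2016) can be applied to the dual of our system with $z<\min_jd_j$. Its standard bound then has order $p\,(\max_js_j)\sum_js_j^{-1}$ up to logarithms. This copes with unusually small scales but not with unusually large ones, and it is cubic for the Horseshoe. The bound (7) handles both tails at once.

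Several ingredients of MFP are classical. With a single frequency, the iteration is the splitting of Peaceman and Rachford (1955), which Eyre and Milton (1999) use with a constant reference medium. Its stability under delays is familiar from wave digital filters (Fettweis, 1986) and from the asynchronous solver of Wei and Yang (2008). Exponentially weighted norms are standard in waveform relaxation (Lelarasmee et al., 1982), and gradient sliding (Lan, 2016) also treats parts of a problem at different rates. Sampling by perturbing and solving appears in Papandreou and Yuille (2010), and Gilavert et al. (2015) correct truncated solves by a Metropolis step. Step 3 of Algorithm 2 is the series method of Devroye (1986). The contribution here is the choice of frequencies that yields (6), the resulting exact draw, and the bounds on $W$ along the Gibbs chain.

## 4 MFP with Shrinkage and Discrete Mixture Priors

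By Corollary 3.2, it remains to bound $W$. If $n_\ell$ decays like $p2^{-\ell/2}$, each term of (6) has order $p^2$.

### 4.1 MFP with Bayesian Lasso

For the Bayesian Lasso, the scale update itself enforces this decay. No assumption on the model or on the state of the chain is needed.

**Theorem 4.1** *Consider the sampler of Section 2.1. For every $X$, every $y\ne0$ and every current value of $(\beta,\sigma^2)$, the expected cost of a sweep by MFP, apart from the cost (5) of the stored quantities, is at most*

$$C_r\,p^2\log p\,\log(N+p).$$

*The constant $C_r$ depends only on $r$. If the values of $\lambda$ in a run lie in $[\lambda_{\min},\lambda_{\max}]$, then $J\le2+\log_2(\lambda_{\max}/\lambda_{\min})$.*

In particular, the bound holds during burn-in and immediately after a new shard arrives. If $\lambda$ and $\tau$ are updated separately, as in Park and Casella (2008), it holds for a stationary chain whenever the posterior is proper. In that case $(\lambda,\tau)$ has the same conditional law given $(\beta,\sigma^2)$, which is all that the proof uses.

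### 4.2 MFP with Horseshoe

Fix a design $X$ and a value $\sigma_*>0$. Let $\mathbb P_0$ be the law of $y$ when $\sigma=\sigma_*$ and $\beta$ is drawn from the Horseshoe prior. Let $\mathbb P_*$ be the actual law of $y$. Suppose that, given $y$, the chain starts from a law $\nu_y$. Writing $\pi_y$ for the posterior, define

$$\Delta=\mathrm{KL}(\mathbb P_*\,\|\,\mathbb P_0)+E_{\mathbb P_*}\mathrm{KL}(\nu_y\,\|\,\pi_y).$$

Thus $\Delta=0$ means that the response follows the model and the chain is stationary. Probabilities and expectations below are over both $y$ and the chain.

**Theorem 4.2** *There is an absolute constant $C$ such that the following hold for every $X$ and each sweep.*

*(i) If $\Delta=0$, the expected cost of the sweep, apart from (5), is at most $Cp^2\log p\,\log(N+p)$. A run of $S$ sweeps has $E(J)\le C\log(S+1)$.*

*(ii) If $\Delta<\infty$ and $\varepsilon\in(0,1)$, then with probability at least $1-\varepsilon$,*

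$$W\le C\big\{p^2\log p+(\Delta+1)^3/\varepsilon^3\big\}.$$

*(iii) If $y\sim N(X\beta_*,\sigma_*^2I)$ for a fixed $\beta_*$ with $k$ nonzero entries, and the chain is stationary, then*

$$\Delta\le C(k+1)\log\big(p+\|X\|_{\rm op}+\|\beta_*\|_\infty/\sigma_*\big).$$

Part (i) needs no sparsity: a constant fraction of the coefficients may be large relative to their standard errors. Part (ii) shows that, for fixed $\varepsilon$, the order of $W$ is unchanged while $\Delta=O(p^{2/3})$. The half-Cauchy tails lie exactly at the boundary of the range in which our bound is near-quadratic.

**Corollary 4.3** *Give $\tau$ any proper prior. Independently, let the $\lambda_j$ be i.i.d. with $\Pr\{\max(\lambda_j,\lambda_j^{-1})\ge t\}\le at^{-\alpha}$ for all $t>0$. If the response follows this model and the scales are drawn from the posterior, then for every $X$,*

$$E(W)\le C_{a,\alpha}\times\begin{cases}p^2,&\alpha>1,\\ p^2\log p,&\alpha=1,\\ p^{6/(2+\alpha)},&0<\alpha<1.\end{cases}$$

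A Gaussian scale mixture with a bounded density and a finite mean has $E(\lambda_j+\lambda_j^{-1})<\infty$, so it satisfies the condition with $\alpha=1$. This includes the bridge priors. Every $\alpha>0$ gives an exponent below three.

### 4.3 Spike and Lasso

Take the single reference $z=c_0^{-2}$. If $k$ features are active, then $n_\ell\le k$ for $\ell\ge1$, so $W\le p^2+2k^3$ in every state. MFP thus matches a direct Woodbury update up to a logarithm, and we claim no further gain for this prior.

## 5 Application to Logistic Regression

Gutierrez and Guhaniyogi (2020) name binary regression as a direction for future work. Let $y_i\in\{0,1\}$ have log odds $x_i'\beta$, and give $\beta$ the Bayesian Lasso prior with $\sigma=1$. A sweep of the Pólya–Gamma sampler (Polson et al., 2013) draws $\omega_i\sim PG(1,x_i'\beta)$ independently, updates the scales as in Section 2.1, and then draws

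$$\beta\sim N\{Q^{-1}X'(y-\tfrac12\mathbf 1),\ Q^{-1}\},\qquad Q=X'\Omega X+D,\quad\Omega=\mathrm{diag}(\omega_i).$$

Forming and factorizing $Q$ costs $O(Np^2+p^3)$ per sweep. MFP avoids both tasks by partitioning the observations along with the features. Here the data must be kept in memory.

**Theorem 5.1** *Suppose that $X$, $K=(X'X/4+zI)^{-1}$ and $XK$ are stored, at a one-time cost of $O\{(N+p)p^2\}$ for each reference value used. For every data set and every current $\beta$, this sweep can be carried out exactly with expected cost at most*

$$C_r\{pN_*+p^2\log(p+N_*)\}\log(p+N_*),\qquad N_*=N+\|X\beta\|_1.$$

When the current log odds are bounded on average, this is $Np+p^2$ up to logarithms.

## 6 Conclusion and Future Work

A partition that follows the local scales allows one ridge inverse to serve many Gibbs sweeps, although every diagonal entry of the precision changes between them. The draws are exact, and the bound on their cost is governed by the spread of the scales. Under the conditions of Theorems 4.1 and 4.2(i), a sweep costs only two logarithmic factors more than the product with $X'X$ that (2) already uses.

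Three matters remain open. The first is a near-quadratic bound for the Horseshoe with arbitrary responses, for which a separate reference value for each feature may help. The second is an analysis in floating point arithmetic, together with a tuned implementation. The constants here were chosen for simple proofs, and we report no timings. The third is an extension to collapsed samplers that evaluate $\det Q$.

---

# Supplementary Material: Convergence and Cost of MFP

We first prove that the multirate iteration converges, then that the rejection step is exact. The last two sections bound the work under each model.

## Notation and Framework

To cover Section 5 at the same time, consider

$$Q=A+F'\Theta F,\qquad A\succeq0,\qquad \Theta=\mathrm{diag}(\theta_j)\succ0,$$

where $F$ has $p$ columns and $K=(A+F'F)^{-1}$ exists. Section 3, after scaling to $z=1$, is the case $F=I$, $\Theta=D$.

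Put $\rho_j=\max(\theta_j,1/\theta_j)$. For any integer $L\ge0$, divide the rows of $F$ into the sets $G_\ell$, $P_\ell$, $P$ and $\mathcal O$ as in Section 3.1. Let $F_P,F_{\mathcal O}$ be the corresponding row blocks and $\Theta_P,\Theta_{\mathcal O}$ the diagonal blocks. Define

$$\tilde Q=A+F_{\mathcal O}'\Theta_{\mathcal O}F_{\mathcal O}+F_P'F_P,\qquad\tilde K=\tilde Q^{-1},$$

$$U=2F_P\tilde KF_P'-I,\qquad\Gamma=(I-\Theta_P)(I+\Theta_P)^{-1},\qquad c=2F_P\tilde Kv.$$

Algorithm 1 is run with these quantities and returns $\tilde K(v+F_P'\bar u)$.

Since $\tilde Q\succeq F_P'F_P$, we have $0\preceq F_P\tilde KF_P'\preceq I$. Also $(1-t)/(1+t)\le e^{-2t}$ on $[0,1]$. Writing $h_j=2^{-\ell}$ for $j\in G_\ell$, we obtain

$$\|U\|_{\rm op}\le1,\qquad|\Gamma_{jj}|=\frac{\rho_j-1}{\rho_j+1}\le e^{-2/\rho_j}\le e^{-h_j}. \tag{S1}$$

Let $H=FKF'$ and $V=\{I+(\Theta_{\mathcal O}-I)H_{\mathcal O\mathcal O}\}^{-1}(\Theta_{\mathcal O}-I)$. The matrix in braces has determinant $\det(\tilde Q)\det(K)>0$. The Woodbury identity gives

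$$\tilde K=K-KF_{\mathcal O}'VF_{\mathcal O}K,\qquad U=2(H_{PP}-H_{P\mathcal O}VH_{\mathcal OP})-I. \tag{S2}$$

## S.1 The multirate iteration

For $j\in P$ and $i\ge0$, let $I_{j,i}=[ih_j,(i+1)h_j)$. Define a step function $u(s)$, $s\ge0$, by $u_j=0$ on $I_{j,0}$ and

$$u_j=\Gamma_{jj}\Big\{c_j+\frac1{h_j}\int_{I_{j,i-1}}(Uu(s))_j\,ds\Big\}\quad\text{on }I_{j,i},\quad i\ge1. \tag{S3}$$

Each value depends only on earlier times, so $u(\cdot)$ is well defined.

**Lemma S.1** *The vector $\bar u$ in step 2 of SOLVE equals $\int_{T-1}^Tu(s)\,ds$. If $u^*=\Gamma(Uu^*+c)$, then*

$$\|\bar u-u^*\|^2\le2^{L+2}e^{-(T-1)/2}\|u^*\|^2.$$

**Proof** Let $s_0$ be a multiple of $2^{-\ell}$. The coordinates outside $P_\ell$ are constant on $[s_0,s_0+2^{-\ell})$. Suppose that ADVANCE$(\ell,f)$ is called with the global vector equal to $u(s_0)$ on $P_\ell$, and with

$$f=c_{P_\ell}+U_{P_\ell,P\setminus P_\ell}\,u_{P\setminus P_\ell}(s_0).$$

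We claim that the call returns the average of $u_{P_\ell}$ over this interval, and leaves $u(s_0+2^{-\ell})$ on $P_\ell$.

Use downward induction on $\ell$. The coordinates in $G_\ell$ are also constant on the interval, so $f^+$ is the required argument on both of its halves. The two inner calls, if there are any, therefore advance $P_{\ell+1}$ correctly and supply its average. Step 3 is then (S3) for $j\in G_\ell$. This proves the claim, and the case $\ell=0$ gives the first assertion.

For the second assertion, put $\xi(s)=u(s)-u^*$ and

$$\mathcal E=\int_0^Te^{s/2}\|\xi(s)\|^2\,ds<\infty.$$

On $I_{j,0}$ we have $\xi_j=-u_j^*$, so this interval contributes at most $2(u_j^*)^2$ to $\mathcal E$. On $I_{j,i}$ with $i\ge1$, the value of $\xi_j$ is $\Gamma_{jj}$ times the average of $(U\xi)_j$ over $I_{j,i-1}$. The weight $e^{s/2}$ varies by a factor of at most $e^{h_j}$ across these two intervals. Jensen's inequality gives

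$$\int_{I_{j,i}}e^{s/2}\xi_j^2\,ds\le e^{h_j}\Gamma_{jj}^2\int_{I_{j,i-1}}e^{s/2}(U\xi)_j^2\,ds.$$

By (S1), $e^{h_j}\Gamma_{jj}^2\le e^{-h_j}\le\exp(-2^{-L})$. Sum over $j$ and over the intervals in $[0,T)$, and use $\|U\xi\|\le\|\xi\|$. The result is

$$\mathcal E\le2\|u^*\|^2+\exp(-2^{-L})\,\mathcal E.$$

As $1-e^{-t}\ge t/2$ on $[0,1]$, it follows that $\mathcal E\le2^{L+2}\|u^*\|^2$. Finally,

$$\|\bar u-u^*\|^2\le\int_{T-1}^T\|\xi\|^2\,ds\le e^{-(T-1)/2}\mathcal E.\qquad\blacksquare$$

**Lemma S.2** *For $0<\varepsilon\le1/2$, the map $Z_\varepsilon:v\mapsto\mathrm{SOLVE}(v,\varepsilon)$ is linear and satisfies*

$$\|Q^{1/2}Z_\varepsilon Q^{1/2}-I\|_{\rm op}\le\varepsilon. \tag{S4}$$

*In the setting of Section 3, one evaluation costs $O\{W\log(p/\varepsilon)\}$.*

**Proof** Every step is linear in $v$, and $T$ does not depend on $v$. Let $x=Q^{-1}v$ and $u^*=(I-\Theta_P)F_Px$. Then $\tilde Qx=v+F_P'u^*$, so

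$$x=\tilde K(v+F_P'u^*),\qquad Uu^*+c=2F_Px-u^*=(I+\Theta_P)F_Px.$$

Hence $u^*=\Gamma(Uu^*+c)$.

For $j\in P$ we have $(1-\theta_j)^2\le\rho_j\theta_j\le2^{L+1}\theta_j$. This gives $\|u^*\|^2\le2^{L+1}\|x\|_Q^2$. Also $Q\preceq2^{L+1}\tilde Q$ and $Z_\varepsilon v-x=\tilde KF_P'(\bar u-u^*)$. Therefore

$$\|Z_\varepsilon v-x\|_Q^2\le2^{L+1}(\bar u-u^*)'F_P\tilde KF_P'(\bar u-u^*)\le2^{L+1}\|\bar u-u^*\|^2.$$

By Lemma S.1 and the choice of $T$, the right side is at most $2^{3L+4}e^{-(T-1)/2}\|x\|_Q^2\le\varepsilon^2\|x\|_Q^2$. This is (S4).

In Section 3, $H=zK_z$, so each entry of $H$ is available in constant time. The maximality of $L$ gives $|\mathcal O|=n_{L+1}<2^{L+1}$. Thus $|\mathcal O|^3\le2^{L+1}n_L^2\le2W$, and $V$ costs $O(W)$.

Excluding its inner calls, a call at level $\ell$ multiplies vectors by submatrices of $U_{P_\ell P_\ell}$. By (S2) this costs $O\{(|P_\ell|+|\mathcal O|)^2\}=O(n_\ell^2)$. A cycle makes $2^\ell$ calls at level $\ell$, so it costs $O(W)$. There are $T=O\{\log(p/\varepsilon)\}$ cycles. The two products with $\tilde K$ cost $O(p^2)$, and $p^2\le W$. $\blacksquare$

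## S.2 Exactness and the main theorem

**Lemma S.3** *Let $M\ge p$. Suppose that linear maps $Z_\varepsilon$ satisfying (S4) can be evaluated in $O\{\bar W\log(M/\varepsilon)\}$ operations. Suppose that a product with $Q$, and a draw $\eta\sim N(0,Q)$, each cost $O(\bar W)$. If $\|\beta_0-Q^{-1}b\|_Q^2\le\sigma^2B$, then Algorithm 2 returns an exact draw from (3), with expected cost $O\{\bar W\log(M+B)\}$.*

**Proof** Let $\mu=Q^{-1}b$ and $m=Q^{-1/2}h=Q^{1/2}(\mu-\tilde\mu)/\sigma$. By (S4) and step 1, $\|m\|\le\delta$. Put

$$\zeta=Q^{-1/2}\eta\sim N(0,I),\qquad\Psi=(1+2\delta)Q^{1/2}Z_{\delta/2}Q^{1/2},\qquad w=Q^{1/2}x=\Psi\zeta.$$

Since $\delta\le1/4$, (S4) places the singular values of $\Psi$ in $[1+\delta,1+3\delta]$. Hence $\|\zeta\|^2\le(1+\delta)^{-2}\|w\|^2\le(1-\delta)\|w\|^2$. It follows that

$$g(w):=m'w-\tfrac12\|w\|^2+\tfrac12\|\Psi^{-1}w\|^2\le\delta\|w\|-\tfrac\delta2\|w\|^2\le\delta.$$

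Let $q=\eta'Q^{-1}\eta=\|\zeta\|^2$. The event $q>q_*$ is the event $E_0>\delta-g(w)$, which has conditional probability $e^{g(w)-\delta}$. Let $\phi$ be the $N(0,I)$ density. Multiplying the density of $w$ by this probability gives

$$\frac{\phi(\Psi^{-1}w)}{|\det\Psi|}\,e^{g(w)-\delta}=\frac{e^{\|m\|^2/2-\delta}}{|\det\Psi|}\,\phi(w-m).$$

So, given $q>q_*$, we have $w\sim N(m,I)$ and $\tilde\mu+\sigma x\sim N(\mu,\sigma^2Q^{-1})$. The event has probability at least $e^{-\delta}(1+3\delta)^{-p}\ge e^{-4/p}$.

It remains to show that step 3 decides this event cheaply. By (S4), $|q_k-q|\le\delta^kq$. The interval $[q_k/(1+\delta^k),\,q_k/(1-\delta^k)]$ therefore contains $q$ and has length at most $4\delta^kq$. In particular, every decision made in step 3 is correct.

Given $\eta$, the variable $q_*$ has density at most $1/2$. Stage $k+1$ is thus reached with probability at most $2\delta^kE(q)=2p^{1-2k}$. Stage $k$ costs $O(k\bar W\log M)$. A trial therefore ends almost surely, with expected cost $O(\bar W\log M)$. The trials are i.i.d. and succeed with probability at least $e^{-2}$, so Wald's identity gives the same order for their total. Step 1 adds $O\{\bar W\log(M+B)\}$. $\blacksquare$

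**Proof of Theorem 3.1** The nonnegative quadratic $\|y-X\beta\|^2+\beta'D\beta$ exceeds its minimum by $\|\beta-Q^{-1}b\|_Q^2$. So the $B$ of Section 3.1 is admissible in Lemma S.3. The vector $\eta$ in step 2 has covariance $R'R+D=Q$. Lemmas S.2 and S.3, with $\bar W=W$ and $M=p$, now give exactness and the cost.

The bound $W\le2p^3$ follows from $n_\ell\le p$ and $2^L\le p$. Next,

$$W\le\sum_{i,j}\sum_{\ell\ge0}2^\ell\,\mathbf 1\{2^\ell\le\min(\rho_i,\rho_j)\}\le2\sum_{i,j}\min(\rho_i,\rho_j)\le2\Big(\sum_j\sqrt{\rho_j}\Big)^2.$$

Finally, $\sqrt{\rho_j}\le s_j\sqrt z+1/(s_j\sqrt z)$. For the stated $z$, this gives

$$\sum_j\sqrt{\rho_j}\le\Big(\sqrt2+\frac1{\sqrt2}\Big)\Big(\sum_js_j\sum_js_j^{-1}\Big)^{1/2},$$

and the last assertion follows. $\blacksquare$

## S.3 The work under shrinkage priors

We use repeatedly that a sum of independent indicators with mean $\mu$ has second moment at most $\mu^2+\mu$, and third moment at most $\mu^3+3\mu^2+\mu$.

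**Proof of Theorem 4.1** Condition first on $\lambda$, which fixes $z$. Put $t_j=\lambda\tau_j$ and $a_j=\lambda|\beta_j|/\sigma$. The $t_j$ are independent, with densities

$$\sqrt{2/\pi}\,\exp\{-(t-a_j/t)^2/2\}\le1,\qquad t>0,$$

and $E(t_j^2)=1+a_j$. These are the standard inverse Gaussian formulas after a change of variable. For $a_j=0$ the law is half-normal.

Since $\rho_j\le2\max(t_j^2,t_j^{-2})$, the density bound and Markov's inequality give

$$\Pr(\rho_j\ge2^\ell\mid\lambda)\le2^{(1-\ell)/2}+2^{1-\ell}(1+a_j)\le(4+2a_j)2^{-\ell/2}.$$

Thus $E(n_\ell\mid\lambda)\le(4p+2\Lambda)2^{-\ell/2}$, where $\Lambda=\lambda\|\beta\|_1/\sigma$.

If $\beta\ne0$, then by (4) the law of $\Lambda$ is the gamma law with shape $p+2r$ and rate one, reweighted by a decreasing function. Such a reweighting lowers the mean of any increasing function. Hence $E(\Lambda^2)\le(p+2r)(p+2r+1)$, which also holds trivially for $\beta=0$. Consequently,

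$$2^\ell E(n_\ell^2)\le C_r(p^2+p2^{\ell/2})\qquad\text{for all }\ell\ge0. \tag{S5}$$

Summing over $\ell\le\log_2p$ gives $E(W)\le C_rp^2\log p$, and Corollary 3.2 applies.

We also need to sample (4) quickly. Let $k_0=p+2r$, and let $\lambda_0>0$ solve $2\kappa\lambda_0^2+\lambda_0\|\beta\|_1/\sigma=k_0$. Propose $\lambda$ from the gamma law with shape $k_0$ and mean $\lambda_0$, and accept it with probability $\exp\{-\kappa(\lambda-\lambda_0)^2\}$. The accepted value has density (4). The proposal variance is $\lambda_0^2/k_0\le1/(2\kappa)$, so the acceptance rate is at least $e^{-1/2}$ by Jensen's inequality.

The bound on $J$ follows by counting the powers of four in $[\lambda_{\min}^2/2,\,2\lambda_{\max}^2]$. $\blacksquare$

The next lemma rests on the familiar fact that a posterior draw has the prior as its marginal law (see Geweke, 2004). The improper prior on $\sigma^2$ requires a short argument.

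**Lemma S.4** *Let $\Pi$ be the prior of $\psi=(\tau,\lambda_1,\dots,\lambda_p)$. At any stage of the chain, the unconditional law $\Pi_*$ of $\psi$ satisfies $\mathrm{KL}(\Pi_*\|\Pi)\le\Delta$. This also holds for the priors of Corollary 4.3, with $\mathbb P_0$ defined accordingly.*

**Proof** Given $\psi$ and $\sigma$, we have $y\sim N(0,\sigma^2\Sigma_\psi)$ with $\Sigma_\psi=I+XD^{-1}X'$. Let $\hat y=y/\|y\|$. Integrating out $\sigma^2$ shows that the posterior of $\psi$ is proportional to

$$\det(\Sigma_\psi)^{-1/2}\,(\hat y'\Sigma_\psi^{-1}\hat y)^{-N/2}\,\Pi(d\psi).$$

By integration in polar coordinates, the factor multiplying $\Pi$ is the density of $\hat y$ given $\psi$ relative to the uniform law on the sphere, whatever the value of $\sigma$. So the posterior of $\psi$ is its conditional law given $\hat y$ in the proper model with $\sigma=\sigma_*$. In particular, it is proper $\mathbb P_0$-almost surely, and its average under $\mathbb P_0$ is $\Pi$.

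Each Gibbs step preserves $\pi_y$ and so cannot increase the divergence from $\pi_y$. By the chain rule, the joint law of $y$ and the state is therefore always within divergence $\Delta$ of $\mathbb P_0(dy)\,\pi_y$. Passing to the marginal of $\psi$ completes the proof. $\blacksquare$

**Proof of Theorem 4.2** Let

$$\tilde n_\ell=\#\{j:2\max(\lambda_j^2,\lambda_j^{-2})\ge2^\ell\},$$

so that $n_\ell\le\tilde n_\ell$. A half-Cauchy variable satisfies $\Pr\{\max(\lambda_j,\lambda_j^{-1})\ge t\}\le4/(\pi t)$. Under $\Pi$, therefore, $\tilde n_\ell$ is binomial with mean at most $2p2^{-\ell/2}$.

(i) By Lemma S.4, $\psi\sim\Pi$. Hence $2^\ell E(n_\ell^2)\le4p^2+2p2^{\ell/2}$. Summing over $\ell\le\log_2p$ gives $E(W)\le Cp^2\log p$, and Corollary 3.2 applies. The same tail bound for $\tau$ gives $\Pr(z=4^i)\le2^{1-|i|}$. Thus

$$E(J)\le\sum_{i\in\mathbb Z}\min(1,S2^{1-|i|})\le C\log(S+1).$$

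(ii) Let $Y=\log(1+\log_2p)+(\Delta+1)/\varepsilon$. Let $\mathcal B$ be the event that $\tilde n_\ell>4p2^{-\ell/2}+Y$ for some $\ell\le\log_2p$. Under $\Pi$ we have $E(e^{\tilde n_\ell})\le\exp(4p2^{-\ell/2})$. Markov's inequality and a union bound give $\Pi(\mathcal B)\le e^{-(\Delta+1)/\varepsilon}$.

Applying Lemma S.4 to the indicator of $\mathcal B$ gives

$$\Pi_*(\mathcal B)\log\{1/\Pi(\mathcal B)\}\le\Delta+\log2,$$

so $\Pi_*(\mathcal B)\le\varepsilon$.

Outside $\mathcal B$, each $\ell\le L$ has $n_\ell\le8p2^{-\ell/2}$ or $n_\ell\le2Y$. A level of the first kind contributes at most $64p^2$ to $W$. Levels of the second kind have $2^\ell\le n_\ell\le2Y$, so together they contribute at most $16Y^3$. This proves (ii).

(iii) By scaling, take $\sigma_*=1$. Put $M=p+\|X\|_{\rm op}+\|\beta_*\|_\infty$ and

$$\mathcal N=\{\beta:\|\beta-\beta_*\|_\infty\le M^{-2}\}.$$

On $\mathcal N$ we have $\|X(\beta-\beta_*)\|\le1$. Restricting the mixture $\mathbb P_0$ to $\mathcal N$ and using convexity of the divergence gives $\Delta\le\frac12-\log\Pr(\mathcal N)$, where the probability is under the prior.

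Let $\tau_0=1/(4pM^2)$. The event $\tau\in[\tau_0,2\tau_0]$ has probability at least $\tau_0/C$. Condition on such a $\tau$, so that the $\beta_j$ are independent. The half-Cauchy tail gives $\Pr(|\beta_j|>M^{-2})\le\tau M^2\le1/(2p)$. All the null coordinates are therefore in range with probability at least $1/2$.

For a nonnull coordinate, $\tau\lambda_j\in[M,2M]$ with probability at least $\tau_0/(CM)$. Given this, $|\beta_j-\beta_{*j}|\le M^{-2}$ with probability at least $M^{-3}/C$. Since $M\ge p\ge2$, these bounds give $\Pr(\mathcal N)\ge M^{-C(k+1)}$. $\blacksquare$

**Proof of Corollary 4.3** By Lemma S.4, $\tilde n_\ell$ is binomial with mean $\mu_\ell\le C_{a,\alpha}\,p2^{-\alpha\ell/2}$. For $\alpha\ge1$, sum $2^\ell(\mu_\ell^2+\mu_\ell)$ over $\ell\le\log_2p$.

For $\alpha<1$, split (6) at $2^\ell=p^{2/(2+\alpha)}$. The lower levels contribute at most a constant times $p^2\sum_\ell2^{(1-\alpha)\ell}$ in expectation, which is $O(p^{6/(2+\alpha)})$. At a higher level $\ell\le L$, use $2^\ell n_\ell^2\le n_\ell^3$. These levels contribute at most a constant times $p^3\sum_\ell2^{-3\alpha\ell/2}+p\log p$, which has the same order. $\blacksquare$

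## S.4 Logistic regression

**Proof of Theorem 5.1** In the general framework take $A=0$. Let $F$ consist of $X/2$ stacked on $\sqrt z\,I$. Give observation row $i$ the weight $4\omega_i$, and feature row $j$ the weight $d_j/z$. Then $F'\Theta F=X'\Omega X+D$, and $K$ is the stored matrix. Put

$$\Xi=\sum_{i=1}^N\max\{4\omega_i,\ 1/(4\omega_i)\}\ge N,$$

and let $L$ be the least integer with $2^L\ge p+\Xi$. Then $\mathcal O$ contains no observation rows.

Let $m_\ell$ and $n_\ell$ count the observation rows and the feature rows with $\rho\ge2^\ell$. Up to scalar factors, the blocks of $H$ are $(XK)X'$, $XK$, $(XK)'$ and $K$. Apply the first of these as a product of its two stored factors. By (S2), a call at level $\ell$ then costs $O(1+pm_\ell+n_\ell^2)$.

Now $\sum_\ell2^\ell m_\ell\le2\Xi$ and $|\mathcal O|^3\le pn_L^2\le2^Ln_L^2$. Products with $Q$, $F$ and $\tilde K$ cost $O(Np+p^2)$. So does the draw $\eta=X'\Omega^{1/2}\eta_1+D^{1/2}\eta_2$, where now $\eta_1\sim N(0,I_N)$. Lemma S.3 therefore applies with $M=p+\Xi$ and

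$$\bar W=p\,\Xi+\sum_{\ell=0}^L2^\ell n_\ell^2.$$

We may take $\beta_0=0$ and $B=\Xi$. Indeed, $XQ^{-1}X'\preceq\Omega^{-1}$, so $b=X'(y-\frac12\mathbf 1)$ satisfies $b'Q^{-1}b\le\sum_i1/(4\omega_i)$.

Given $\beta$, the scales are independent of $\omega$. By (S5), the expected cost given $\omega$ is at most

$$C_r\{p\,\Xi+p^2\log(p+\Xi)\}\log(p+\Xi). \tag{S6}$$

It remains to average over $\omega$. Let $a=|x_i'\beta|/2$. We use two facts from Polson et al. (2013). The law of $\omega_i$ is $PG(1,0)$ reweighted by $e^{-2a^2\omega}$, and

$$E(e^{-t\omega_i})=\frac{\cosh a}{\cosh\sqrt{a^2+t/2}},\qquad t\ge0.$$

The first fact gives $E(\omega_i^2)\le C$, because the weight is decreasing. For the second, substitute $\sqrt{a^2+t/2}=a+s$ and use $\cosh a/\cosh(a+s)\le2e^{-s}$. This gives

$$E(\omega_i^{-2})=\int_0^\infty t\,E(e^{-t\omega_i})\,dt\le16\int_0^\infty s(s+2a)(s+a)e^{-s}\,ds\le C(1+a)^2.$$

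By Minkowski's inequality, $\{E(\Xi^2)\}^{1/2}\le CN_*$. Since $\log^2$ is concave on $[3,\infty)$ and $p+\Xi\ge3$, we also have $E\{\log^2(p+\Xi)\}\le\log^2(p+CN_*)$. The Cauchy–Schwarz inequality applied to (S6) now gives the stated bound. $\blacksquare$
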